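# Robustness Beyond Linear Tasks: Exact Weight and Width Laws in the Sparse Coding Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature purification explains why two-layer networks can be adversarially robust on linear tasks in the sparse coding model. Xing et al. (2024) suggest that the explanation extends to nonlinear tasks and deeper networks. We study this question when $k$ of $d$ features are active and the label is a Lipschitz function of finitely many delocalized linear forms. We prove that the optimal adversarial loss of two-layer networks is a staircase. Its $p$th level is exactly the error of the best polynomial of degree $p$, and it begins at total weight $k^{p/2}$. For Gaussian feature amplitudes, the same staircase appears in the width, with arbitrary weights and activations. At attack radius $\epsilon$, its steps are at $\epsilon^2dk^p$ for the first-order adversarial loss, and between $k^p$ and $\epsilon^2dk^p$ for the worst-case loss. Hence, when $k$ is polynomial in $d$, polynomial width gives vanishing adversarial loss only on affine tasks. One more hidden layer collapses the staircase to a single step at width $\epsilon^2dk$, which no deeper network improves. A frozen purified layer with a clean-trained nonlinear head is robust on all of these tasks.

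## 1 Introduction

Adversarial training is expensive, and it appears to need larger models than clean training (Madry et al., 2018). Pre-training is a way to pay these costs once. To understand what it saves, one has to know how large a model must be to solve a downstream task robustly on its own.

The sparse coding model is a standard setting for this question. Allen-Zhu and Li (2021) show that adversarial training removes dense mixtures from the hidden weights, an effect they call *feature purification*. Xing et al. (2024) study optimal solutions in a structured class of two-layer networks. They conclude that a small adversarial loss leaves most nodes with one feature, and that clean-trained linear heads on such nodes inherit robustness.

In both works, the label is governed by a linear score of the features, and the network only has to recover that score or its sign. Xing et al. (2024, Appendix B) suggest that purification should also work for nonlinear responses and multi-layer networks. We ask which nonlinear tasks a two-layer network can solve robustly, at what size, and what a separate purifying layer adds.

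This paper makes three contributions.

(1) We compute the limiting optimal adversarial loss of two-layer networks as a function of their total weight and of their width, for every Lipschitz link. It equals a polynomial approximation error. The lower bounds allow arbitrary continuous activations, and the width bounds place no restriction on the weights. (Section 4)

(2) We show that on nonlinear tasks, optimal two-layer networks must mix many features in a node, over a wide range of widths. With one more hidden layer, every task is as cheap as the linear one, and the required first-layer width is optimal among all depths. (Section 5)

(3) We show that clean training of a nonlinear head on a purified layer is robust. On every non-affine task, this beats end-to-end adversarial training of polynomial-size two-layer networks, when $k$ is polynomial in $d$. (Section 6)

## 2 Related Works

**Feature purification and inheritance.** Wen and Li (2021) study purification through data augmentation. Nern et al. (2023) bound the adversarial loss of a linear head by the sensitivity of the representation, and our Proposition 6.1 is an argument of that kind. Elhage et al. (2022) and Gorton and Lewis (2025) connect feature mixing to adversarial vulnerability. Nodes that read random sparse sets of features appear in work on computation in superposition (Hänni et al., 2024; Adler and Shavit, 2024). Our construction also uses such nodes.

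**Model size and robustness.** The laws of robustness of Bubeck et al. (2021), Bubeck and Sellke (2021) and Shmalo (2026) concern fitting noisy labels on a finite sample. We consider noiseless labels and the population loss. Nakkiran (2019) and Li et al. (2022) construct distributions on which robust classifiers must be much more complex than accurate ones. We instead determine the optimal loss for each link in a standard model. Dohmatob and Bietti (2022) measure robustness by the mean squared gradient, for quadratic targets.

**Depth separation.** Separations between shallow and deep networks include Eldan and Shamir (2016), Daniely (2017), Safran et al. (2024), Parkinson et al. (2024), Safran (2026) and Bortolotto et al. (2026). Their targets are hard without an adversary, whereas ours can be a single neuron. Our width bound starts from the fact that the derivatives of a sum of $H$ ridge functions have rank at most $H$. This is the partial derivative method of Nisan and Wigderson (1996), and Bruna (2026) uses its Hermite form.

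**Polynomial barriers.** Ghorbani et al. (2021) prove a polynomial staircase for random feature and neural tangent models. Yehudai and Shamir (2019) show that random features cannot efficiently approximate one neuron. Those barriers disappear when the first layer is trained. We show that adversarial robustness brings such a barrier back for fully trained networks.

## 3 Model Setups

### 3.1 Data Generation Model

We observe $Z=MX+\xi$, where $M$ is orthogonal and $X\in\mathbb R^d$ is the vector of true features.

**Assumption 3.1.**

(1) $X_i=b_iU_i/\sqrt k$, with $b_i\sim\mathrm{Bern}(k/d)$. The $U_i$ are copies of a symmetric *amplitude* $U$ with $\mathbb EU^2=1$ and all moments finite. The noise is $\xi\sim\mathcal N(0,\zeta^2I_d/d)$ with $\zeta>0$. All these variables are independent.

(2) $Y=g(\Theta^\top X)$ for a Lipschitz link $g:\mathbb R^\ell\to\mathbb R$. The matrix $\Theta\in\mathbb R^{d\times\ell}$ satisfies $\Theta^\top\Theta=dI_\ell$, and its rows satisfy $\|\Theta_i\|\le K$.

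(3) The law of $U$ and the parameters $\zeta,\ell,K,g$ are fixed, while $d,k\to\infty$. The attack radius satisfies $d^{-1/2}\ll\epsilon\ll k^{-1/2}$.

Here $a\ll b$ means $a/b\to0$, so (3) implies $k\ll d$. The assumption is in force throughout.

The choice $U=\pm1$, $\ell=1$, $g(s)=s$ gives an instance of the regression task of Xing et al. (2024), without label noise. Gaussian $U$ gives the Bernoulli–Gaussian model of dictionary learning (Spielman et al., 2012). The range of $\epsilon$ runs between two natural scales. An attack of size $d^{-1/2}$ changes $\Theta^\top M^\top Z$ by a constant. An attack of size $k^{-1/2}$ does so using only the active features.

For $G\sim\mathcal N(0,I_\ell)$, define
$$E_p=\min_{\deg P\le p}\mathbb E\,(g(G)-P(G))^2 .$$
This is the squared norm of the Hermite components of $g$ of degree greater than $p$.

### 3.2 Two-Layer Neural Network

A two-layer network of **width** $H$ is a function
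$$f(Z)=\sum_{h=1}^H\varphi_h(W_h^\top Z),$$
with arbitrary $W_h\in\mathbb R^d$ and arbitrary continuous $\varphi_h:\mathbb R\to\mathbb R$. Output weights and intercepts are absorbed into $\varphi_h$. Node $h$ **reads** feature $i$ if $(M^\top W_h)_i\ne0$. The **total weight** of the network is
$$\sum_{h=1}^H\min\Big\{\|\varphi_h\|_\infty,\ \mathrm{Lip}(\varphi_h)\|W_h\|/\sqrt d\Big\}.$$
For activations bounded by one, it is at most the $\ell_1$ norm of the output layer. For ReLU, it is the norm controlled by weight decay, scaled so that a node with $\|W_h\|=\sqrt d$ and unit output weight costs one.

### 3.3 Adversarial Training

We use the worst-case loss and its first-order version,
$$R_\epsilon(f)=\mathbb E\sup_{\|\delta\|\le\epsilon}(f(Z+\delta)-Y)^2,\qquad 
R^{\rm lin}_\epsilon(f)=\mathbb E\big(|f(Z)-Y|+\epsilon\|\nabla f(Z)\|\big)^2 .$$
The second is the worst-case loss of the linearization of $f$ at $Z$. It corresponds to the first-order analysis in Xing et al. (2024, Lemma 4.2). We set it to $\infty$ unless $f$ is locally Lipschitz. The clean loss is $R_0$.

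Like Xing et al., we study optimal solutions and do not analyze an optimizer. Let $\mathrm{OPT}(H,B)$ and $\mathrm{OPT}^{\rm lin}(H,B)$ be the infima of the two losses over networks of width at most $H$ and total weight at most $B$. The value $\infty$ removes a constraint.

## 4 The Cost of Robustness in Two-Layer Networks

### 4.1 Intuition

Rescale the data so that active features have unit size:
$$z=\sqrt k\,M^\top Z=x+\sigma\eta,\qquad x_i=b_iU_i,\qquad \eta\sim\mathcal N(0,I_d).$$
Write
$$\rho=k/d,\qquad \sigma=\zeta\sqrt\rho,\qquad r=\epsilon\sqrt k,\qquad T=r/\sqrt\rho=\epsilon\sqrt d .$$
The attack radius is now $r\to0$, and $T\to\infty$.

Take $\ell=1$ and $\Theta=\theta$. The label varies along the vector $u$ with $u_i=\theta_ib_i/\sqrt k$. Split $u=\bar u+v$, where $\bar u=\mathbb Eu$. A node aligned with $\theta$ responds essentially only to $\bar u$. But $\|\bar u\|=\sqrt\rho\ll r$, so a robust network must ignore $\bar u$. It has to follow the label along $v$, a centered random direction that changes with every input.

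To fit the degree-$p$ part of $g$, the $p$th derivative along $v$ must be of order one. The $p$th derivative tensors of a width-$H$ network lie in a fixed $H$-dimensional space. The projection of the off-diagonal part of $v^{\otimes p}$ on that space has norm at most about $\sqrt{H/d^p}$. The attack limits the first derivative to $1/r$, and the noise limits each further derivative to $1/\sigma$. This suggests that
$$H\gtrsim r^2d\,(\sigma^2d)^{p-1}\asymp\epsilon^2dk^p .$$

Conversely, let each node read a random $1/k$ fraction of the features. A suitable asymmetry in its weights produces a robust signal of size $k^{-1/2}$. Extracting the $p$th power of that signal costs total weight $k^{p/2}$.

### 4.2 The Weight Law

The first theorem holds for every amplitude law and every radius in Assumption 3.1.

**Theorem 4.1.** *Fix an integer $p\ge0$. If $k^{p/2}\ll B\ll k^{(p+1)/2}$, then*
$$\mathrm{OPT}(\infty,B)\to E_p\qquad\text{and}\qquad\mathrm{OPT}^{\rm lin}(\infty,B)\to E_p .$$

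### 4.3 The Width Law

The second theorem shows that large weights and cancellation between nodes do not remove the barrier.

**Theorem 4.2.** *Let $U$ be Gaussian, and fix an integer $p\ge0$.*

*(1) If $\epsilon^2dk^p\ll H\ll\epsilon^2dk^{p+1}$, then $\mathrm{OPT}^{\rm lin}(H,\infty)\to E_p$.*

*(2) If $\epsilon^2dk^p\ll H\ll k^{p+1}$, then $\mathrm{OPT}(H,\infty)\to E_p$.*

*In particular, if $\epsilon^2d=k^{o(1)}$ and $H=\lceil k^\beta\rceil$ for a non-integer $\beta>0$, then $\mathrm{OPT}(H,\infty)\to E_{\lfloor\beta\rfloor}$.*

In both theorems, the lower bound on the loss uses only the right-hand condition, and the upper bound uses only the left-hand one. For every amplitude law, one cosine network meets the width and weight requirements simultaneously. ReLU networks meet them up to a factor $k^\gamma$, for any fixed $\gamma>0$ (Proposition C.1).

For a single ReLU teacher, $g(s)=\max(s,0)$, the first levels are as follows.

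| Degree $p$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| Weight threshold | – | $k^{1/2}$ | $k$ | $k^2$ |
| Width threshold for $R^{\rm lin}_\epsilon$ | – | $\epsilon^2dk$ | $\epsilon^2dk^2$ | $\epsilon^2dk^4$ |
| Loss $E_p$ | 0.341 | 0.091 | 0.011 | 0.0046 |

The single node $g(\theta^\top M^\top Z)$ has total weight one and clean loss at most $\zeta^2$. The levels $E_p$ do not depend on $\zeta$. So for small $\zeta$, one node achieves on clean data an accuracy that $k^p$ nodes cannot achieve under attack.

**Corollary 4.3.** *Suppose $k\ge d^c$ for some $c>0$. Two-layer networks of polynomial total weight can achieve $R_\epsilon\to0$ if and only if $g$ is affine. For Gaussian $U$, the same holds for networks of polynomial width and unrestricted weights.*

*Proof.* An affine link has $E_1=0$. A Lipschitz link that is not affine is not a polynomial, so every $E_p$ is positive. Any polynomial in $d$ is $\ll k^{(p+1)/2}$ for some fixed $p$. ∎

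## 5 Purification and Depth

### 5.1 Optimal Two-Layer Networks Mix Features

**Proposition 5.1.** *Let $p\ge2$, $E_p<E_{p-1}$ and $H\gg\epsilon^2dk^p$. Every sequence of width-$H$ networks with $R_\epsilon\le\mathrm{OPT}(H,\infty)+o(1)$ has a node that reads $\Omega(d/H^{1/p})$ features.*

This number diverges throughout the range $\epsilon^2dk^p\ll H\ll d^p$. For example, take $p=2$ and $H=dk$. A network that nearly minimizes the adversarial loss then has a node reading $\Omega(\sqrt{d/k})$ features.

### 5.2 One More Layer Removes the Staircase

**Theorem 5.2.**

*(1) If $H\gg\epsilon^2dk$, there are two-layer networks $f_1,\dots,f_\ell$ of combined width at most $H$ such that $R_\epsilon(g(f_1,\dots,f_\ell))\to0$.*

*(2) Let $U$ be Gaussian and $H\ll\epsilon^2dk$. Every predictor $f(Z)=\Psi(W^\top Z)$, with $W\in\mathbb R^{d\times H}$ and $\Psi$ continuous, has $R_\epsilon(f)\ge E_0-o(1)$.*

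If $g$ is itself a two-layer network with $n$ nodes, the predictor in (1) is a three-layer network with $n$ nodes in its second hidden layer. Part (2) covers feedforward networks of every depth with $H$ first-layer nodes. Below the threshold, none of them asymptotically beats a constant.

## 6 Robustness in Downstream Tasks

As in Xing et al. (2024, Proposition 6.1), suppose that pre-training has produced a purified layer. We take
$$\phi(Z)=k^{-1/2}\,\mathrm{soft}_\tau(\sqrt k\,M^\top Z),\qquad \tau=\max\{(k/d)^{1/4},\epsilon\sqrt k\},$$
where $\mathrm{soft}_\tau(a)=(a-\tau)_+-(-a-\tau)_+$ acts on each coordinate. This layer has $2d$ ReLU nodes, each reading one feature. It does not depend on $g$ or $\Theta$.

**Proposition 6.1.** *Every head $\Psi:\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz for the $\ell_1$ norm satisfies*
$$\sqrt{R_\epsilon(\Psi\circ\phi)}\le\sqrt{R_0(\Psi\circ\phi)}+O(L\epsilon\sqrt k).$$
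*The head $g(\Theta^\top\cdot)$ has $L\le K\,\mathrm{Lip}(g)$ and clean loss $O(\sqrt{k/d}+\epsilon^2k)$.*

Consider any class of $O(1)$-Lipschitz heads that contains the teacher. By the proposition, minimizing the clean loss over this class gives vanishing adversarial loss. In contrast, a frozen affine encoder followed by a one-hidden-layer head is a two-layer network. The lower bounds of Section 4 apply to it even when the head is trained adversarially.

## 7 Conclusion

The two extensions suggested by Xing et al. (2024) work together, but the extension to nonlinear tasks fails on its own. A single hidden layer that must both screen out inactive features and compute the link pays a factor $\sqrt k$ in weight for each degree. For Gaussian amplitudes it also pays a factor $k$ in width. A separate purifying layer removes both costs.

Two gaps remain in the width law. For the worst-case loss, the steps with $p\ge2$ are located only up to the factor $\epsilon^2d$, which does not depend on $p$. The width lower bounds are also proved only for Gaussian amplitudes. The weight law has neither gap. All results concern the square loss and $\ell_2$ attacks.

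# Appendix

The appendix has four parts:

- Section A: notation and standard tools.
- Section B: the lower bounds in Theorems 4.1 and 4.2.
- Section C: the matching upper bounds.
- Section D: proofs for Sections 5 and 6.

## A Some Lemmas and Probability Bounds

We use the rescaled variables of Section 4.1. A node is $\varphi(w^\top z)$ with $w=M^\top W/\sqrt k$, and its weight is $\min\{\|\varphi\|_\infty,\mathrm{Lip}(\varphi)\sqrt\rho\,\|w\|\}$. Put $S=\Theta^\top x/\sqrt k$, so that $Y=g(S)$.

For $I\subseteq[d]$, write $y_I=\prod_{i\in I}y_i$ and $\partial_I=\prod_{i\in I}\partial_i$, and let $e_q(y)=\sum_{|I|=q}y_I$. Constants $C$ may depend on the fixed parameters and on the degree. A sequence of random variables is *moment-bounded* if it is bounded in $L^n$ for every finite $n$.

**Moments.** For independent centered $V_i$ and $n\ge2$, Rosenthal's inequality states that
$$\mathbb E\Big|\sum_iV_i\Big|^n\le C_n\Big[\sum_i\mathbb E|V_i|^n+\Big(\sum_i\mathbb EV_i^2\Big)^{n/2}\Big].$$
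We have $\mathbb E|x_i|^j+\mathbb E|z_i|^j=O(\rho)$ for each $j\ge2$. Hence $S$, $k^{-1}\sum_ib_i$ and $k^{-1}\sum_i|z_i|^j$ are moment-bounded. By Lyapunov's central limit theorem, $S$ converges in law to $G$. Therefore $\mathbb E\,Q(S)\to\mathbb E\,Q(G)$ for every continuous $Q$ of polynomial growth.

**Newton's identity.** For commuting $y_1,\dots,y_d$ with power sums $p_j=\sum_iy_i^j$,
$$q!\,e_q(y)=\sum_{\pi\in\mathfrak S_q}\mathrm{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}p_{|c|}. \tag{1}$$
Define Hermite polynomials by $\sum_q\tau^q\mathrm{He}_q(a;\nu)/q!=e^{\tau a-\nu\tau^2/2}$, and put $\mathrm{He}_q(a)=\mathrm{He}_q(a;1)$. If $p_2=\nu$ and $p_j=0$ for $j\ge3$, the right side of (1) equals $\mathrm{He}_q(p_1;\nu)$. This gives a classical limit (compare Rubin and Vitale, 1980).

**Lemma A.1.** *Let $y_i$ be independent and centered, with $\sum_i\mathbb Ey_i^2=\nu$ fixed and $\sum_i\mathbb E|y_i|^j\to0$ for all $j\ge3$. Then $q!\,e_q(y)-\mathrm{He}_q(\sum_iy_i;\nu)\to0$ in $L^2$.*

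*Proof.* By Rosenthal's inequality, $p_1$ is moment-bounded, while $p_2-\nu$ and all $p_j$ with $j\ge3$ tend to zero in every $L^n$. Apply (1) and Hölder's inequality. ∎

**Gaussian derivatives.** Let $\gamma$ be a Gaussian density with independent coordinates of variances $\lambda_i\ge\sigma^2$. For $F\in L^2(\gamma)$ and a polynomial $Q$, define
$$\langle Q(\partial)F\rangle=\int F\,Q(-\partial)\gamma .$$
For a tensor $A$ of order $n$, put
$$A(\partial)=\sum A_{i_1\dots i_n}\partial_{i_1}\cdots\partial_{i_n},\qquad |A|^2=\sum \frac{A_{i_1\dots i_n}^2}{\lambda_{i_1}\cdots\lambda_{i_n}}.$$
This norm is multiplicative under tensor products. We use three facts.

- **(G1)** If $Q_1(\partial)F=F_1$ as distributions and $F_1\in L^2(\gamma)$, then $\langle (QQ_1)(\partial)F\rangle=\langle Q(\partial)F_1\rangle$.
- **(G2)** $|\langle A(\partial)F\rangle|\le\sqrt{n!}\,|A|\,\|F\|_{L^2(\gamma)}$.
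- **(G3)** $\sum_{|I|=n}\langle\partial_IF\rangle^2\le\sigma^{-2n}\|F\|_{L^2(\gamma)}^2$.

For (G1), test against $Q(-\partial)\gamma$ times an expanding smooth cutoff and use dominated convergence. Facts (G2) and (G3) are the Cauchy–Schwarz and Bessel inequalities in the Hermite basis.

## B Proofs of the Lower Bounds

Consider a sequence of networks $f$ and one of the two losses. We may assume that this loss stays bounded, since otherwise we can pass to a subsequence or there is nothing to prove. For a fixed unit vector $\alpha\in\mathbb R^\ell$, put
$$\theta=\Theta\alpha,\qquad s=\alpha^\top S,\qquad \bar u=\rho\,\theta/\sqrt k .$$
Then $\|\theta\|^2=d$, $\|\theta\|_\infty\le K$ and $\|\bar u\|=\sqrt\rho=r/T$.

### B.1 Two Reductions

**Lemma B.1.** *There is a two-layer network $F$, with the same vectors $w_h$ as $f$ and no larger total weight, such that $\mathbb E(F(z)-Y)^2$ is at most the loss of $f$. Moreover, for every $\alpha$, the weak derivative $\partial_{\bar u}F$ satisfies $\|\partial_{\bar u}F(z)\|_{L^2}=O(1/T)$.*

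*Proof.* For $R_\epsilon^{\rm lin}$, take $F=f$ and use $|\partial_{\bar u}f|\le r\|\nabla f\|/T$.

For $R_\epsilon$, let $\bar u_1,\dots,\bar u_\ell$ be the vectors $\bar u$ given by the standard basis of $\mathbb R^\ell$. They are orthogonal. Let $F(y)$ be the average of $f(y+\sum_jt_j\bar u_j)$ over $t\in[-T/\sqrt\ell,T/\sqrt\ell]^\ell$. This replaces each activation by an average of its translates, so the total weight does not increase.

All the shifts have norm at most $r$, and Jensen's inequality gives the loss bound. The derivative along $\bar u_j$ is the difference of the averages over two opposite faces, divided by $2T/\sqrt\ell$. Hence
$$|\partial_{\bar u_j}F(z)|\le\frac{\sqrt\ell}{T}\sup_{\|\delta\|\le r}|f(z+\delta)-Y| .$$
The case of general $\alpha$ follows by linearity. ∎

In particular, $\|F(z)\|_{L^2}=O(1)$.

**Lemma B.2.** *Suppose that for every fixed $q>p$ and every fixed $\alpha$,*
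$$\mathbb E[F(z)\,\mathrm{He}_q(s)]\to0. \tag{2}$$
*Then $\liminf\mathbb E(F(z)-Y)^2\ge E_p$.*

*Proof.* Let $Q$ be the sum of the Hermite components of $g$ of degrees $p+1,\dots,n$. The tensors $\alpha^{\otimes q}$ span the symmetric tensors of order $q$. So $Q$ is a finite linear combination of functions $\mathrm{He}_q(\alpha^\top\cdot)$ with $q>p$. It follows that
$$\mathbb E(Y-F)^2\ge2\,\mathbb E[(Y-F)Q(S)]-\mathbb E\,Q(S)^2\to\mathbb E\,Q(G)^2 .$$
Let $n\to\infty$. ∎

It remains to prove (2) under each size constraint.

### B.2 Lower Bound in Theorem 4.1

We show that (2) holds when $B\ll k^{q/2}$. Set
$$y_i=\frac{\theta_i}{\sqrt k}\Big(x_i-\frac\rho\sigma\eta_i\Big).$$
Then $\sum_iy_i=s-t$, where $t=\bar u^\top\eta/\sigma\sim\mathcal N(0,\zeta^{-2})$. Lemma A.1 applies with $\nu=1+\zeta^{-2}$.

**Step 1: a robust network does not see $t$.** The generating function gives
$$\mathrm{He}_q(s-t;1+\zeta^{-2})=\sum_{j=0}^q\binom qj(-1)^j\,\mathrm{He}_{q-j}(s)\,\mathrm{He}_j(t;\zeta^{-2}).$$
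For $j\ge1$, condition on $x$ and integrate by parts using (G1):
$$\mathbb E[F\,\mathrm{He}_{q-j}(s)\mathrm{He}_j(t;\zeta^{-2})]=\mathbb E[\partial_{\bar u}F\,\mathrm{He}_{q-j}(s)\mathrm{He}_{j-1}(t;\zeta^{-2})]=O(1/T).$$
Therefore
$$\mathbb E[F\,\mathrm{He}_q(s)]=q!\,\mathbb E[F\,e_q(y)]+o(1). \tag{3}$$

**Step 2: each node has a small correlation with $e_q(y)$.** Constant nodes contribute zero. Consider a node $\varphi(w^\top z)$ with $w\neq0$ and weight $\beta<\infty$. Put
$$\tilde\varphi(a)=\mathbb E\,\varphi(a+\sigma\|w\|\eta_1),\qquad\Phi(x)=\tilde\varphi(w^\top x).$$
If $\varphi$ is bounded, put $2q$ derivatives on the Gaussian kernel. If $\varphi$ is Lipschitz, put one on $\varphi$ and $2q-1$ on the kernel. Since $\sigma=\zeta\sqrt\rho$, these two estimates give
$$\|\tilde\varphi^{(2q)}\|_\infty\le C\beta\,(\sigma\|w\|)^{-2q}. \tag{4}$$
For $|I|=q$, integration by parts in $\eta$ gives
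$$\mathbb E[y_I\,\varphi(w^\top z)]=k^{-q/2}\theta_I\,\mathbb E\Big[\prod_{i\in I}(x_i-\rho\,\partial_i)\,\Phi(x)\Big].$$

Since $\mathbb Ex_1=0$ and $\mathbb Ex_1^2=\rho$, the Stein functional $h\mapsto\mathbb E[x_1h(x_1)-\rho h'(x_1)]$ vanishes on affine functions. By Taylor's formula, it equals
$$\mathbb E\int_0^1\big[(1-\tau)x_1^3-\rho x_1\big]\,h''(\tau x_1)\,d\tau .$$
This integrates $h''$ against a signed measure of total variation $O(\rho)$. Applying it in each coordinate of $I$ yields
$$|\mathbb E[y_I\,\varphi(w^\top z)]|\le Ck^{-q/2}\rho^q\,w_I^2\,\|\tilde\varphi^{(2q)}\|_\infty .$$
Sum over $I$, using $\sum_Iw_I^2\le\|w\|^{2q}$, inequality (4) and $\rho/\sigma^2=\zeta^{-2}$. The node contributes at most $C\beta k^{-q/2}$.

Summing over nodes gives $|\mathbb E[F\,e_q(y)]|\le CBk^{-q/2}$. Together with (3), this proves (2). ∎

### B.3 Lower Bounds in Theorem 4.2

Let $U$ be Gaussian. Given the support $b$, the vector $z$ is Gaussian with independent coordinates of variances $b_i+\sigma^2$. A subscript $b$ indicates this conditional law. Define
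$$u_i=\theta_ib_i/\sqrt k,\qquad v=u-\bar u,\qquad J_b=q!\sum_{|I|=q}v_I\,\langle\partial_IF\rangle_b .$$
The $v_i$ are independent and centered, with $\mathbb Ev_i^2\le K^2/d$.

**Step 1: a narrow network has small $J_b$.** Let $V\subseteq\mathbb R^{\binom dq}$ be the span of the $H$ vectors $((w_h)_I)_{|I|=q}$. Let $\Pi$ be the orthogonal projection on $V$. It does not depend on $b$.

If $a\perp V$, the operator $\sum_Ia_I\partial_I$ annihilates every node as a distribution. This is the chain rule for smooth activations, and it extends to continuous ones by locally uniform approximation. By (G1),
$$D_b:=(\langle\partial_IF\rangle_b)_{|I|=q}\in V .$$
Only the sum $F$ has to be square integrable here. No bound on individual nodes is used.

The vector $\mathbf v=(v_I)_{|I|=q}$ has a diagonal second moment matrix, with entries at most $(K^2/d)^q$. Hence $\mathbb E\|\Pi\mathbf v\|^2\le H(K^2/d)^q$. Since $J_b=q!\,(\Pi\mathbf v)^\top D_b$, Cauchy–Schwarz gives
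$$(\mathbb E|J_b|)^2\le C\,Hd^{-q}\,\mathbb E\|D_b\|^2 .$$
By (G3), $\mathbb E\|D_b\|^2\le C\sigma^{-2q}$. As $\sigma^2d=\zeta^2k$,
$$(\mathbb E|J_b|)^2\le CH/k^q. \tag{5}$$

For the first-order loss, $F=f$ and $\mathbb E\|\nabla f\|^2=O(r^{-2})$. Apply (G1) and (G3) to each $\partial_if$. This gives $\mathbb E\|D_b\|^2\le Cr^{-2}\sigma^{-2(q-1)}$, so
$$(\mathbb E|J_b|)^2\le\frac{CH}{r^2d\,k^{q-1}}=\frac{CH}{\epsilon^2d\,k^q}. \tag{6}$$

**Step 2: $J_b$ measures the Hermite coefficient.** Apply (1) to the commuting operators $v_i\partial_i$. Their first power sum is $\partial_u-\partial_{\bar u}$. For $j\ge2$, their $j$th power sum is $\Delta_j(\partial)$, where $\Delta_j$ is the diagonal tensor of order $j$ with entries $v_i^j$.

The ratio $v_i^2/(b_i+\sigma^2)$ is at most $K^2/k$ when $b_i=1$. It is at most $K^2/(\zeta^2d)$ when $b_i=0$. Thus
$$|u|_b\le\|u\|,\qquad|\bar u|_b\le1/\zeta,\qquad|\Delta_j|_b^2\le K^{2j}\Big(k^{-j}\sum_ib_i+d\,(\zeta^2d)^{-j}\Big).$$
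In every $L^n$, we have $\|u\|^2\to1$ and $|\Delta_j|_b\to0$ for $j\ge2$.

Expanding (1) writes $J_b$ as $\langle\partial_u^qF\rangle_b$ plus a bounded number of other terms. These are of two kinds.

- A term containing some $\Delta_j$ has expectation $o(1)$, by (G2) and Hölder's inequality.
- Every other term contains a factor $\partial_{\bar u}$. Move one such factor onto $F$ by (G1), and apply (G2) to $\partial_{\bar u}F$. By Lemma B.1, the expectation is $O(1/T)$.

For the main term, note that $s=u^\top x$ and that $u$ is supported on the active coordinates. Shifting the Gaussian amplitudes gives
$$\mathbb E_bF(z+\tau u)=\mathbb E_b\big[F(z)\,e^{\tau s-\tau^2\|u\|^2/2}\big].$$
Differentiating $q$ times at $\tau=0$, we obtain $\langle\partial_u^qF\rangle_b=\mathbb E_b[F\,\mathrm{He}_q(s;\|u\|^2)]$. Since $\|u\|^2\to1$ in every $L^n$,
$$\mathbb EJ_b=\mathbb E[F\,\mathrm{He}_q(s)]+o(1).$$

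By (5), condition (2) holds for all $q>p$ when $H\ll k^{p+1}$. By (6), it holds for the first-order loss when $H\ll\epsilon^2dk^{p+1}$. Lemmas B.1 and B.2 complete the proof. ∎

## C Proofs of the Upper Bounds

A constant network handles $p=0$. The next proposition gives the other upper bounds in Theorems 4.1 and 4.2.

**Proposition C.1.** *Fix $p\ge1$. If $H\gg\epsilon^2dk^p$ and $B\gg k^{p/2}$, there are cosine networks of width at most $H$ and total weight at most $B$ for which both losses are at most $E_p+o(1)$. The same holds for ReLU networks if $H\gg\epsilon^2dk^{p+\gamma}$ and $B\gg k^{p/2+\gamma}$ for some fixed $\gamma>0$.*

*Proof.* Fix $\kappa>0$. Choose an odd function $\psi\in C_c^\infty(\mathbb R)$ that vanishes near zero and satisfies
$$|\psi(a)|\le|a|,\qquad\mathbb E(\psi(U)-U)^2\le\kappa^2 .$$
The identity times a suitable even cutoff has these properties. Constants below may depend on $\psi$, except for $C_0$.

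**Step 1: random weights.** By Fourier inversion, $\psi(a)=\int\sin(\omega a)\mu(\omega)\,d\omega$ for a real odd Schwartz function $\mu$. Put
$$c(a)=K\sqrt\ell\int(1-\cos\omega a)\,|\mu(\omega)|\,d\omega,$$
$$N(y)=\frac1k\sum_ic(y_i),\qquad\hat S(y)=\frac1{\sqrt k}\sum_i\Theta_i\psi(y_i).$$
For $t\in[-1,1]^\ell$, let $w$ have independent compound Poisson coordinates. The jump intensity of $w_i$ is
$$k^{-1}\big(K\sqrt\ell\,|\mu(\omega)|+t^\top\Theta_i\,\mu(\omega)\big)\,d\omega,$$
which is nonnegative. Since $|\mu|$ is even and $\mu$ is odd,
$$\mathbb E_t\,e^{\mathrm iw^\top y}=\exp\big(-N(y)+\mathrm i\,t^\top\hat S(y)/\sqrt k\big). \tag{7}$$
Because $\int\omega\mu(\omega)\,d\omega=\psi'(0)=0$, each $w_i$ is centered. Each cumulant of $w_i$ is $O(1/k)$. In particular, $\mathbb E_t\|w\|^2=O(1/\rho)$.

**Step 2: an infinite network.** Let $P$ be the polynomial attaining $E_p$. We may assume $P\neq0$. With the sine acting coordinatewise, put
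$$P_k(a)=P\big(p\sqrt k\,\sin(a/(p\sqrt k))\big)=\sum_t\beta_t\,e^{\mathrm it^\top a/\sqrt k}.$$
The sum runs over $t\in(p^{-1}\mathbb Z\cap[-1,1])^\ell$, and $\sum_t|\beta_t|=O(k^{p/2})$.

Let $\bar N=\mathbb EN(z)$. It is $O(1)$, since $0\le c(a)\le Ca^2$. Draw $t$ with probability proportional to $|\beta_t|$, set $\vartheta=\arg\beta_t$, and draw $w$ as in Step 1. By (7),
$$f_\infty(y):=e^{\bar N-N(y)}P_k(\hat S(y))=B_0\,\mathbb E\cos(w^\top y+\vartheta), \tag{8}$$
where $B_0=e^{\bar N}\sum_t|\beta_t|=O(k^{p/2})$.

**Step 3: clean performance.** The variables $\psi(z_i)$ are centered and satisfy $|\psi(z_i)|\le|z_i|$. So $\hat S(z)$ is moment-bounded, with bounds independent of $\psi$.

Next, $\operatorname{Var}N(z)\le Cdk^{-2}\mathbb Ez_1^4=O(1/k)$ and $e^{\bar N-N}\le C$. Hence $e^{\bar N-N(z)}\to1$ in every $L^n$. Also $|P_k(a)-P(a)|\le C(1+\|a\|)^{p+2}/k$. It follows that $f_\infty(z)-P(\hat S(z))\to0$ in $L^2$.

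By independence and symmetry,
$$\mathbb E\|\hat S(z)-S\|^2=\frac\ell\rho\,\mathbb E(\psi(z_1)-x_1)^2\le\ell\,\mathbb E(\psi(U+\sigma\eta_1)-U)^2+\frac{C\sigma^4}\rho\le\ell\kappa^2+o(1).$$
Here we used $|\psi(a)|\le Ca^2$ on the inactive event. Moreover,
$$|P(a)-P(a')|^2\le C_0\|a-a'\|(1+\|a\|+\|a'\|)^{2p-1}.$$
Cauchy–Schwarz and the limit $\mathbb E(P(S)-Y)^2\to E_p$ now give
$$\limsup\|f_\infty(z)-Y\|_{L^2}\le\sqrt{E_p}+C_0\sqrt\kappa. \tag{9}$$

**Step 4: adversarial performance.** We have $|\psi'(a)|+|c'(a)|\le C|a|$. Therefore
$$\|\nabla\hat S(y)\|\le C\|y\|/\sqrt k,\qquad\|\nabla N(y)\|\le C\|y\|/k .$$
Also $|P_k(a)|+\|\nabla P_k(a)\|\le C(1+\|a\|)^p$. Since $\|z\|/\sqrt k$ and $\hat S(z)$ are moment-bounded, so is $\sup_{\|\delta\|\le r}\|\nabla f_\infty(z+\delta)\|$. Thus the square roots of both losses of $f_\infty$ exceed $\|f_\infty(z)-Y\|_{L^2}$ by $O(r)=o(1)$.

**Step 5: finite width.** We sample nodes, as in Barron (1993). Let $\varphi(w^\top y)$ be a random node with $\mathrm{Lip}(\varphi)\le L$ and mean $\bar f(y)$. Let $f_H$ be the average of $H$ independent copies. We claim that for almost every $y$,
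$$\mathbb E\sup_{\|\delta\|\le r}|(f_H-\bar f)(y+\delta)|^2+r^2\,\mathbb E\|\nabla(f_H-\bar f)(y)\|^2\le\frac CH\Big(\mathbb E\,\varphi(w^\top y)^2+L^2r^2\,\mathbb E\|w\|^2\Big). \tag{10}$$

The value at $\delta=0$ and the gradient term are variance computations. For the increments we use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For independent signs $\varepsilon_h$, a bounded set $\mathcal A\subset\mathbb R^H$, and $L$-Lipschitz functions $\chi_h$ with $\chi_h(0)=0$, it gives
$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_h\varepsilon_h\chi_h(a_h)\Big|^2\le4L^2\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_h\varepsilon_ha_h\Big|^2 .$$
After symmetrization, apply it with $a_h=w_h^\top\delta$ and $\chi_h(a)=\varphi_h(w_h^\top y+a)-\varphi_h(w_h^\top y)$. The expected right side is $4L^2r^2H\,\mathbb E\|w\|^2$, which proves (10).

Take $\varphi=B_0\cos(\cdot+\vartheta)$. The right side of (10) is $O(k^pT^2/H)=o(1)$, and the total weight is at most $B_0$. Average over $y=z$ and fix a good realization. By (9) and Step 4, both losses are at most $(\sqrt{E_p}+C_0\sqrt\kappa)^2+o(1)$. Letting $\kappa\to0$ sufficiently slowly proves the cosine case.

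**Step 6: ReLU.** Put $D=k^{\gamma/4}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. In (8), replace $\cos(a+\vartheta)$ by $h_\vartheta(a)=\chi(a/D)\cos(a+\vartheta)$.

Write $\pi(y)=\mathbb P(|w^\top y|>D)$. The replacement changes the value at $y$ by at most $B_0\pi(y)$. It changes the gradient by at most $CB_0\sqrt{\pi(y)}$, because $\mathbb E(w^\top e)^2=O(1/k)$ for every unit vector $e$.

Given $t$, the variable $w^\top y$ is centered, and its $j$th cumulant is $O(k^{-1}\sum_i|y_i|^j)$ for $j\ge2$. By Markov's inequality, $D^n\sup_{\|\delta\|\le r}\pi(z+\delta)$ is moment-bounded for every $n$. Taking $n$ large shows that the replacement changes both losses by $o(1)$.

Finally,
$$h_\vartheta(a)=\mathbb E\big[4D\,h_\vartheta''(\tau)\,(a-\tau)_+\big],\qquad\tau\sim\mathrm{Unif}[-2D,2D].$$
Apply (10) to these ReLU nodes multiplied by $B_0$, so that $L=O(B_0D)$. After averaging over $y=z$, the error is $O(k^pD^4T^2/H)=o(1)$. The expected total weight is $O(L\sqrt\rho\,\mathbb E\|w\|)=O(k^{p/2}D)$. By Markov's inequality, one realization satisfies both bounds up to a constant factor. Conclude as in Step 5. ∎

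## D Proofs for Sections 5 and 6

**Proof of Proposition 5.1.** Let $m$ be the largest number of features read by a node of $f$. If the claim fails, then $H(m/d)^p\to0$ along a subsequence. By Proposition C.1,
$$R_0(f)\le R_\epsilon(f)\le E_p+o(1).$$
In particular, $\|f(z)\|_{L^2}=O(1)$.

Fix $q\ge p$, and suppose that a set $I$ of size $q$ is not contained in the support of any $w_h$. Then the alternating sum of $f$ over sign flips of the coordinates in $I$ vanishes identically. Flipping $(x_i,\eta_i)$ preserves the joint law, so $\mathbb E[f(z)x_I]=0$.

At most $Hm^q$ sets $I$ remain. The monomials $x_I$ are orthogonal, with $\mathbb Ex_I^2=\rho^q$. For $y_i=\theta_ix_i/\sqrt k$, Cauchy–Schwarz therefore gives
$$|\mathbb E[f(z)\,e_q(y)]|\le C\sqrt{H(m/d)^q}\to0 .$$
By Lemmas A.1 and B.2, $R_0(f)\ge E_{p-1}-o(1)$. This contradicts $E_p<E_{p-1}$. ∎

**Proof of Theorem 5.2.** (1) Apply Proposition C.1 with $p=1$ and width $\lfloor H/\ell\rfloor$ to each coordinate link $S\mapsto S_j$. This gives $\mathbb E\sup_{\|\delta\|\le r}(f_j(z+\delta)-S_j)^2\to0$. The claim follows because $g$ is Lipschitz.

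(2) Let $\Pi$ be the projection on the span of the rescaled first-layer weights, so that $f(y)=f(\Pi y)$. Put
$$A_b=\mathrm{diag}(b)\Theta/\sqrt k,\qquad\Gamma_b=A_b^\top A_b .$$
Then $S=A_b^\top x$, and $\Gamma_b\to I_\ell$ in probability. Splitting each column of $A_b$ into its mean and its centered part gives
$$\mathbb E\|\Pi A_b\|_F^2\le\ell\,(\rho+K^2H/d)=o(r^2).$$
Fix $n$. Let $\mathcal E$ be the event that $\Gamma_b$ is invertible and $n\|\Pi A_b\Gamma_b^{-1}\|_{\rm op}\le r$. It depends only on $b$, and its probability tends to one.

On $\mathcal E$, put $z'=z-A_b\Gamma_b^{-1}S$. Given $b$, the vectors $z'$ and $S$ are jointly Gaussian and uncorrelated, hence independent. When $\|S\|\le n$, the attack $\delta=-\Pi A_b\Gamma_b^{-1}S$ is admissible and gives $f(z+\delta)=f(z')$. Therefore
$$R_\epsilon(f)\ge\mathbb E\Big[1_{\mathcal E}\min_{a\in\mathbb R}\mathbb E_b\big[(g(S)-a)^21_{\|S\|\le n}\big]\Big].$$
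Given $b$, the law of $S$ is $\mathcal N(0,\Gamma_b)$. So the right side tends to $\min_a\mathbb E[(g(G)-a)^21_{\|G\|\le n}]$. This tends to $E_0$ as $n\to\infty$. ∎

**Proof of Proposition 6.1.** Let $A=\{i:|z_i|>\tau/2\}$. Since $\tau^4\ge\rho$, Markov's inequality gives
$$\mathbb E|A|\le k+48\,d\sigma^4/\tau^4=O(k).$$
For $i\notin A$, we have $\mathrm{soft}_\tau(z_i)=0$ and
$$|\mathrm{soft}_\tau(z_i+\delta_i)|\le(|\delta_i|-\tau/2)_+\le\delta_i^2/(2\tau).$$
For $i\in A$, use that $\mathrm{soft}_\tau$ is 1-Lipschitz. Since $\tau\ge r$,
$$\sup_{\|\delta\|\le r}\|\mathrm{soft}_\tau(z+\delta)-\mathrm{soft}_\tau(z)\|_1\le r\sqrt{|A|}+r/2 .$$
After division by $\sqrt k$, this has $L^2$ norm $O(r)$. Minkowski's inequality gives the first claim.

The bound on $L$ follows from $\|\Theta^\top a\|\le K\|a\|_1$. For the clean loss, the errors $\mathrm{soft}_\tau(z_i)-x_i$ are independent and centered. On active coordinates they are at most $\tau+\sigma|\eta_i|$ in absolute value. On inactive coordinates we use $|\mathrm{soft}_\tau(a)|\le a^2/\tau$. Hence
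$$\mathbb E\|\Theta^\top(\phi(Z)-X)\|^2\le\ell\Big(2\tau^2+2\sigma^2+\frac{3\sigma^4}{\rho\tau^2}\Big)=O(\sqrt\rho+r^2).$$
Multiplying by $\mathrm{Lip}(g)^2$ completes the proof. ∎
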